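\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\emptyword}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\rfin}{\rho_{\mathrm{fin}}}
\newcommand{\rpd}{\rho_{\mathrm{pd}}}
\newcommand{\rre}{\rho_{\mathrm{re}}}

\begin{document}

\title[Stacks, counters and normality]{Automata over graph monoids compress like finite automata, pushdown automata or Turing machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We classify the compression power of non-deterministic one-way transducers
  with $\emptyword$-transitions whose memory is a combination of stacks and
  counters given by a graph monoid. When compression is measured on finite
  prefixes, each such memory has, on all sequences, the optimal ratio of
  finite automata, of pushdown automata or of Turing machines. The least ratio
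  of a normal sequence is respectively $1$, $1/2$ and~$0$. We also prove that
  Petri nets, even with nested zero tests, compress no normal sequence.
\end{abstract}

\maketitle

\section{Introduction}

A sequence over $k$ symbols is normal, in the sense of Borel~\cite{Bor09}, when
each word of length~$n$ appears in it with frequency~$k^{-n}$. This statistical
property has a computational meaning: the normal sequences are exactly those
that no lossless finite transducer can compress~\cite{SS72,DLLM04,BH13}. More
generally, the best ratio that finite transducers achieve on a sequence is its
finite-state dimension~\cite{DLLM04}. The same number is obtained when the
transducers are used to decompress descriptions of its finite
prefixes~\cite{SLZ95,DM06,KS21}.

How much memory can be added before this characterization fails? Two-way motion
does not affect it~\cite{CH15}. Becher, Carton and Heiber~\cite{BCH15} showed
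that it survives non-determinism and one counter, and also several counters if
the machine works in real time. It fails for two counters with zero tests and
$\emptyword$-transitions, which are Turing complete, and for non-deterministic
machines with a stack. Carton and Perifel~\cite{CP24} then proved that a stack
breaks it even for deterministic machines.

Many memories that are not Turing complete lie outside these results. Among
them are Petri nets, that is, counters without zero tests but with
$\emptyword$-transitions. There are also Petri nets with nested zero
tests~\cite{Rei08}, Petri nets with a stack, and stacks whose entries are
themselves such memories. Graph monoids~\cite{Zet21} provide a uniform
description of combinations of stacks and counters. Incompressibility is
usually proved by showing that few configurations can matter during the reading
of a short block. That argument is not available here, because a Petri net can
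change its counters by arbitrarily large amounts between two input symbols.

We determine the compression power of all these memories. Although they define
many different classes of languages, only three behaviors occur. Examples are
listed in Table~\ref{tbl:three}.

\begin{table}[ht]
  \begin{center}
  \begin{tabular}{|l|c|c|} \hline
  Memory & Compresses like & Least ratio \\ \hline
  Counters without zero tests & finite automata & $1$ \\ \hline
  Counters with nested zero tests & finite automata & $1$ \\ \hline
  One stack & pushdown automata & $1/2$ \\ \hline
  One stack and counters without zero tests & pushdown automata & $1/2$ \\ \hline
  Stacks of such memories, to any depth & pushdown automata & $1/2$ \\ \hline
  Two counters tested separately & Turing machines & $0$ \\ \hline
  \end{tabular}
  \end{center}
  \caption{Non-deterministic transducers with $\emptyword$-transitions. The
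  last column is the least optimal ratio of a normal sequence.}
  \label{tbl:three}
\end{table}

\begin{thm} \label{thm:three}
  Consider non-deterministic transducers with $\emptyword$-transitions, and
  measure compression on finite prefixes. Each memory given by a graph monoid
  has, on all sequences, the optimal compression ratio of finite automata, of
  pushdown automata or of Turing machines. The last case occurs only if the
  memory is Turing complete. Over any alphabet with at least two symbols, the
  least optimal ratio of a normal sequence is respectively $1$, $1/2$ and~$0$.
\end{thm}

For counters alone, the characterization of normality holds all the way up to
Turing completeness. This remains true when compression is measured along
infinite runs, as in~\cite{BCH15,CP24}.

\begin{thm} \label{thm:counters}
  Fix any number of counters, and fix the sets of counters that may be tested
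  for zero. Suppose that this memory, with $\emptyword$-transitions, is not
  Turing complete. Then a sequence is normal if and only if no bounded-to-one
  non-deterministic transducer with this memory compresses it.
\end{thm}

The value $1/2$ comes from a general inequality: a stack can at most halve the
finite-state ratio. Doty and Nichols~\cite{DN07} obtained a gain of a factor
two for pushdown gamblers and asked whether more is possible. For compression
the answer is negative, for every graph monoid that is not Turing complete.

Our main tool is the amalgamation of well-quasi-ordered runs. It was developed
for Petri nets by Jan\v{c}ar, Leroux and Schmitz~\cite{Jan90,LS15}. It was
extended to Petri nets with a stack in~\cite{LPSS19}, and to the graph monoids
that are not Turing complete by Anand, Schmitz, Sch\"utze and
Zetzsche~\cite{ASSZ24}. The new point is that amalgamation makes losslessness a
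local property. The output of a piece of a computation determines its input up
to polynomially many choices, whatever the counters contain
(Lemma~\ref{lem:count}). The counters can then be replaced by a finite code
book. Both theorems are made precise in Propositions~\ref{pro:graph},
\ref{pro:counters} and~\ref{pro:gaps}.

\section{Precise statement}

Let $A$ and $B$ be disjoint finite alphabets with at least two symbols each,
and let $\Sigma = A \uplus B$. Logarithms are in base $b = \#B$. We write
$x[1{:}n]$ for the prefix of length~$n$ of a sequence $x \in A^\N$, and
$\widetilde{u}$ for the reverse of a word~$u$. The \emph{input} $\inp(w)$ and
the \emph{output} $\out(w)$ of a word $w$ over~$\Sigma$ are its projections on
$A$ and on~$B$. A \emph{transducer} is a one-way automaton over~$\Sigma$. All
automata may be non-deterministic and may have $\emptyword$-transitions.

A language $L \subseteq \Sigma^*$ is \emph{one-to-one} if any two of its words
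with the same output have the same input. It is \emph{lossless} if there is a
constant $K$ such that
\begin{displaymath}
  \#\{ \inp(w) : w \in L,\ \out(w) = v,\ |\inp(w)| = n \} \leqslant K
  \qquad \text{for all $v \in B^*$ and $n \in \N$.}
\end{displaymath}
This covers one-to-one and bounded-to-one transducers. With
$\min\emptyset = \infty$, we set
\begin{displaymath}
  C_L(u) = \min\{ |\out(w)| : w \in L,\ \inp(w) = u \}
  \quad\text{and}\quad
  \rho_L(x) = \liminf_{n\to\infty} \frac{C_L(x[1{:}n])}{n \log\#A}.
\end{displaymath}
The \emph{optimal ratio} of a class of languages on~$x$ is the infimum of
$\rho_L(x)$ over the lossless languages~$L$ of the class. We denote it by
$\rfin(x)$, $\rpd(x)$ and $\rre(x)$ for the regular, context-free and
recursively enumerable languages.

Let $\Gamma$ be a finite undirected graph in which loops are allowed. The
\emph{graph monoid} $M_\Gamma$ has two generators $g$ and~$\bar g$ for each
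vertex~$g$. They are subject to $g\bar g = 1$, and $g,\bar g$ commute with
$g',\bar g'$ whenever $\{g,g'\}$ is an edge, possibly a loop. An
\emph{automaton over~$\Gamma$} is a finite automaton whose transitions also
carry elements of~$M_\Gamma$. A path from the initial state to a final state is
accepting if the product of these elements is~$1$. We write $\rho_\Gamma(x)$
for the optimal ratio of the languages accepted over~$\Gamma$.

A vertex without a loop is a counter in~$\N$, and a vertex with a loop is a
counter in~$\Z$. Neither can be tested during the run. Two non-adjacent
vertices provide a stack. Joining two graphs by all possible edges puts their
memories side by side. Adding an isolated vertex without a loop gives a stack
whose entries are contents of the previous memory~\cite{Zet21}. Let $C_4$ and
$P_4$ be the cycle and the path on four vertices. Loops are ignored when we
speak of complete graphs or of an induced $C_4$ or~$P_4$.

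\begin{prop} \label{pro:graph}
  Let $\Gamma$ be a finite graph. The following equalities hold on all of $A^\N$.
  \begin{enumerate}
  \item If $\Gamma$ is complete, then $\rho_\Gamma = \rfin$.
  \item If $\Gamma$ is not complete and has no induced $C_4$ or $P_4$, then
    $\rho_\Gamma = \rpd$.
  \item Otherwise, automata over $\Gamma$ are Turing complete and
    $\rho_\Gamma = \rre$.
  \end{enumerate}
\end{prop}

Now let $F$ be a family of non-empty subsets of $\{1,\ldots,d\}$. An
\emph{$F$-automaton} has $d$ counters in~$\N$, which are initially zero. An
\emph{ordinary} transition has a label $a \in \Sigma\cup\{\emptyword\}$ and
adds a vector $\delta\in\Z^d$ to the counters, provided they stay non-negative.
A \emph{test} has label~$\emptyword$ and checks that all the counters of some
set in~$F$ are zero. A finite run is accepting if it ends in a final state with
all counters zero. Acceptance by final state alone is a special case, since the
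counters can be emptied at the end. We write $\rho_F(x)$ for the corresponding
optimal ratio. The family~$F$ is \emph{nested} if it is totally ordered by
inclusion. Petri nets correspond to $F = \emptyset$.

An infinite run from the initial configuration is \emph{accepting} if it visits
final states infinitely often and its input and output are infinite. Its
\emph{ratio} is $\liminf_n o_n/(n\log\#A)$, where $o_n$ is the number of output
symbols before the $n$-th input symbol. The automaton is \emph{bounded-to-one
on sequences} if the accepting infinite runs with any given output have at most
$K$ different inputs, for some constant~$K$.

\begin{prop} \label{pro:counters}
  Let $F$ be a family of tests.
  \begin{enumerate}
  \item If $F$ is nested, then $\rho_F = \rfin$. Moreover, in an $F$-automaton
    that is bounded-to-one on sequences, each accepting infinite run with
    input~$x$ has ratio at least $\rfin(x)$.
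  \item If $F$ is not nested, then $F$-automata are Turing complete and
    $\rho_F = \rre$.
  \end{enumerate}
\end{prop}

\begin{prop} \label{pro:gaps}
  Every sequence $x$ satisfies
  $\rfin(x)/2 \leqslant \rpd(x) \leqslant \rfin(x)$. The minimum values of
  $\rfin$, $\rpd$ and $\rre$ on normal sequences are $1$, $1/2$ and~$0$.
\end{prop}

A few remarks relate these statements to earlier definitions. A \emph{block
code} is a language $\{\gamma(u)u : u \in U\}^*$, where $U \subseteq A^*$ is
finite and $\gamma\colon U \to B^+$ is a prefix code. It is regular and
one-to-one, and a deterministic finite transducer decodes it.
Lemma~\ref{lem:nested} below, applied with no counter, shows that block codes
suffice to define~$\rfin$. Thus $\rfin$ is the optimal ratio of deterministic
finite decompressors, which is the finite-state dimension~\cite{SLZ95,DM06}.
Hence $\rfin(x) = 1$ if $x$ is normal, and otherwise $x$ is compressed by a
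one-to-one deterministic finite transducer~\cite{SS72,DLLM04,BH13}. The two
theorems therefore follow from the three propositions. The function $\rre$ is
the constructive dimension~\cite{May02}, but we do not need this fact.

With a stack and non-determinism, there is a reason to use finite prefixes. A
transducer may push a very long block silently, then pop it while writing it
out with a separator, and only then visit a final state. It is one-to-one on
sequences, yet every sequence has an accepting run of ratio~$0$. Our definition
excludes this delay. It does apply to every deterministic pushdown transducer
whose output and last state determine its finite input, such as the one
of~\cite{CP24}.

The lower bounds hold in particular for deterministic machines. We do not claim
that the pushdown compressor built in the proof is deterministic, and we obtain
no bound on its size.

\section{Proof}

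We first translate the memories that are not Turing complete into grammars with
local counters. We then show that the pieces of a derivation are almost
determined by their outputs. Finally, we encode the pieces one at a time.

A \emph{counter grammar} with $d$ counters has finitely many variables, each
with a \emph{level} in $\{0,\ldots,d\}$, and a start variable~$S$ of level~$d$.
It has finitely many rules of the forms
\begin{displaymath}
  X \to Y, \qquad X \to YZ, \qquad X \to (a,\delta)
  \quad\text{with $a \in \Sigma\cup\{\emptyword\}$ and $\delta \in \Z^d$.}
\end{displaymath}
A variable of level~$p$ should be seen as a procedure. It has private copies of
the counters $1,\ldots,p$, which start and end at zero, and it shares the other
counters with its caller.

Formally, a \emph{derivation} is a finite derivation tree from~$S$ whose nodes
are labelled by rules, the leaves having rules of the third form. The variable
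and the level of a node are those of the left side of its rule. Each node also
has a \emph{value} $(\alpha,\beta) \in \N^d\times\N^d$, which gives the
counters on entry and on exit. The following conditions must hold for each node
and each counter~$i$.
\begin{itemize}
\item[(D1)] If the level of the node is at least~$i$, then
  $\alpha_i = \beta_i = 0$.
\item[(D2)] At a leaf, $\beta_i = \alpha_i + \delta_i$. At an inner node,
  consider from left to right the children of level less than~$i$. On
  counter~$i$, the first one enters with~$\alpha_i$, the next one enters with
  the exit value of the previous one, and the last one exits with~$\beta_i$. If
  there is no such child, then $\alpha_i = \beta_i$.
\end{itemize}
These conditions are affine equations between the values of a node and of its
children, and they depend only on the rule. The \emph{yield} of a derivation is
the word read on its leaves. The grammar generates the set of all yields.

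\begin{lem} \label{lem:grammar}
  If $\Gamma$ has no induced $C_4$ or $P_4$, then every language accepted
  over~$\Gamma$, on any alphabet, is generated by a counter grammar.
\end{lem}
\begin{proof}
  A grammar can be given $j$ more counters by adding a new start variable $S'$
  of level $d+j$ and the rule $S' \to S$. The new counters are shared by all
  nodes, and we call them global.

  We use induction on the number of vertices. The empty graph gives the regular
  languages. A non-empty graph without induced $C_4$ or $P_4$ is disconnected
  or has a vertex adjacent to all the others~\cite{Wol65}.

  Suppose that $g$ is such a vertex. Then $M_\Gamma$ is the direct product of
  $M_{\Gamma - g}$ and the counter of~$g$. Treat $g$ and~$\bar g$ as two more
  letters. This gives an automaton over $\Gamma - g$, and hence a counter
  grammar. If $g$ has no loop, replace the letters $g$ and~$\bar g$ by an
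  increment and a decrement of a new global counter. If $g$ has a loop, replace
  them by increments of two new global counters, one for each letter. In that
  case take $S' \to SY$ as start rule, where $Y$ derives, with variables of
  level~$0$, any number of leaves that decrement both counters.

  Suppose that $\Gamma$ is the disjoint union of two non-empty graphs
  $\Gamma_0$ and~$\Gamma_1$. By \cite[Proposition~5.3]{Zet21}, the language is
  generated by finitely many productions $N \to L_j$. Here $L_j$ is a language
  of words on letters and non-terminals which is accepted over $\Gamma_0$
  or~$\Gamma_1$, and the production replaces $N$ by any word of~$L_j$. Choose
  counter grammars for the languages~$L_j$ with disjoint variables, the same
  number~$d$ of counters, and start variables~$S_j$. Make each non-terminal~$N$
  a variable of level~$d$, with a rule $N \to S_j$ for each production
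  $N \to L_j$. Replace each rule $X \to (N,\delta)$ by $X \to YN$ and
  $Y \to (\emptyword,\delta)$, where $Y$ is new and has level~$0$. Condition
  (D2) ignores children of level~$d$, so the derivation below~$N$ is independent
  of its surroundings. The resulting grammar generates the required language.
\end{proof}

We need a form of Kruskal's theorem that respects levels. Consider finite
ordered trees in which each node has at most two children, a level in
$\{0,\ldots,d\}$, and a label in a well-quasi-ordered set~$\Lambda$. Let $f$
map the nodes of a tree~$t$ to nodes of a tree~$t'$. If $\nu$ is the root
of~$t$, let $f^\uparrow(\nu)$ be the root of~$t'$. If $\nu$ is the $j$-th child
of~$\mu$, let $f^\uparrow(\nu)$ be the $j$-th child of~$f(\mu)$. We call $f$ an
\emph{embedding}, and write $t \preceq t'$, if each node $\nu$ of~$t$ satisfies
the following conditions.
\begin{itemize}
\item[(E1)] The node $f(\nu)$ has the same level and the same number of
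  children as~$\nu$, and its label is greater than or equal to that of~$\nu$.
\item[(E2)] The node $f(\nu)$ is in the subtree at $f^\uparrow(\nu)$, and no
  node of the path from $f^\uparrow(\nu)$ to $f(\nu)$ has a greater level
  than~$\nu$.
\end{itemize}
Embeddings compose, so $\preceq$ is a quasi-order. Condition (E2) is Friedman's
gap condition~\cite{Sim85}. We include a proof of the version of his theorem
that we use.

\begin{lem} \label{lem:wqo}
  The relation $\preceq$ is a well-quasi-order. In particular, every set of
  trees has a finite \emph{basis}: a finite subset such that, for each tree of
  the set, some tree of the subset embeds in it.
\end{lem}
\begin{proof}
  We use induction on~$d$, for all $\Lambda$ at once. It is enough to consider
  trees whose root has level~$d$, since a new root of level~$d$ with a fresh
  label can be put above each tree. Call $t_1,t_2,\ldots$ bad if there are no
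  $m<n$ with $t_m \preceq t_n$. Suppose that a bad sequence of such trees
  exists. Choose one in which each $t_n$ is as small as possible, given
  $t_1,\ldots,t_{n-1}$. Let $R$ be the set of proper subtrees of the
  trees~$t_n$ whose root has level~$d$.

  The set $R$ is well-quasi-ordered. Indeed, let $s_1,s_2,\ldots$ be a bad
  sequence in~$R$, where $s_j$ is a proper subtree of~$t_{n_j}$. After dropping
  some initial terms, $n_1$ is the least of the~$n_j$. The relation
  $t_m \preceq s_j$ implies $t_m \preceq t_{n_j}$, because the root of~$t_m$ has
  the largest level. Hence $t_1,\ldots,t_{n_1-1},s_1,s_2,\ldots$ is bad, which
  contradicts the choice of~$t_{n_1}$.

  If $d = 0$, each $t_n$ consists of a label and at most two trees of~$R$.
  Dickson's lemma then gives $m<n$ with $t_m \preceq t_n$. If $d>0$, replace in
  each $t_n$ every maximal proper subtree with root of level~$d$ by a leaf of
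  level~$0$, labelled by this subtree. Give the root level~$0$ and move its
  label to a disjoint copy of~$\Lambda$. The new trees have levels less
  than~$d$ and labels in $\Lambda\uplus\Lambda\uplus R$. By induction, the
  $m$-th embeds in the $n$-th for some $m<n$. This embedding sends the root to
  the root and new leaves to new leaves. Together with the embeddings between
  the labels of these leaves, it gives $t_m \preceq t_n$, since (E2) puts no
  restriction on levels when $\nu$ has level~$d$. Both cases contradict
  badness.
\end{proof}

Fix a counter grammar. A \emph{context} is defined like a derivation, with two
differences. Its root may have any variable, and one of its leaves is a
\emph{hole}. The hole has a variable and a value satisfying (D1), but no rule.
It may be the root itself. The path from the root to the hole is the
\emph{spine}. The yield of a context is the pair $(y_1,y_2)$ of the words to
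the left and to the right of the hole. A hole can be filled by any context, or
any subtree of a derivation, whose root has the same variable and the same
value. This preserves (D1) and (D2).

A \emph{loop on~$X$ from $r$ to~$s$} is a context whose root and hole have
variable~$X$ and respective values $r$ and~$s$, and whose spine has no node of
greater level than~$X$. The next lemma says that loops can be nested in any
order.

\begin{lem} \label{lem:nest}
  For $1 \leqslant j \leqslant n$, let $c_j$ be a loop on~$X$ from $r+e_j$ to
  $r+h_j$, where $r,e_j,h_j \in \N^{2d}$. After a change of values only, the
  loops $c_1,\ldots,c_n$ can be nested, from the outside to the inside, to form
  a loop from $r+\sum_j e_j$ to $r+\sum_j h_j$.
\end{lem}
\begin{proof}
  Let $p$ be the level of~$X$. Let $e = (e',e'') \in \N^d\times\N^d$ be such
  that $e'_i = e''_i = 0$ for $i \leqslant p$. We claim that a loop on~$X$ can
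  be shifted so that $e$ is added to the values of both its root and its hole.

  Fix $i>p$. All nodes of the spine have level less than~$i$. At each of them,
  add $e'_i$ to~$\alpha_i$ and $e''_i$ to~$\beta_i$. Now consider the other
  nodes that are joined to the spine by a path whose nodes all have level less
  than~$i$. At those to the left of the spine, add $e'_i$ to both $\alpha_i$
  and~$\beta_i$. At those to the right, add $e''_i$ to both. Conditions (D1) and
  (D2) are preserved, which proves the claim.

  By (D1), the vectors $e_j$ and~$h_j$ vanish on the counters $1,\ldots,p$. We
  may thus shift $c_j$ by $h_1+\cdots+h_{j-1}+e_{j+1}+\cdots+e_n$. The hole of
  each loop then has the same value as the root of the next one.
\end{proof}

The following lemma is an instance of the amalgamation method
of~\cite{LS15,LPSS19,ASSZ24}.

\begin{lem} \label{lem:colors}
  There is a finite set of triples $(X,r,P)$, where $X$ is a variable,
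  $r \in \N^{2d}$ and $P$ is a submonoid of~$\N^{2d}$, with the following
  property. Some derivation has a node with variable~$X$ and value~$s$ if and
  only if $s \in r+P$ for one of the triples $(X,r,P)$.
\end{lem}
\begin{proof}
  Consider the derivations with one marked node. Label each node by its rule,
  the presence of the mark, its value and the values of its children. Compare
  the first two items by equality and the others componentwise. By Dickson's
  lemma and Lemma~\ref{lem:wqo}, the marked derivations have a finite basis.

  Let $t$ belong to this basis, and let $X$ and~$r$ be the variable and the
  value of its marked node. Let $P$ be the set of vectors~$h$ such that $r+h$ is
  the value of the marked node in some marked derivation $t' \succeq t$. Then
  $0 \in P \subseteq \N^{2d}$, and the triples $(X,r,P)$ obtained in this way
  have the stated property. It remains to prove that $P$ is closed under
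  addition.

  Let $f$ embed $t$ in~$t'$, and let $\nu$ be a node of~$t$ with value~$r_\nu$.
  Both $f^\uparrow(\nu)$ and $f(\nu)$ have the variable of~$\nu$ and a value at
  least~$r_\nu$. For $f(\nu)$ this follows from (E1) at~$\nu$. For
  $f^\uparrow(\nu)$ it follows from (E1) at the parent of~$\nu$, or, if $\nu$ is
  the root, from the fact that all roots have variable~$S$ and value~$0$. By
  (E2), the context between these two nodes is a loop from $r_\nu+e'_\nu$ to
  $r_\nu+h'_\nu$, for some $e'_\nu,h'_\nu \in \N^{2d}$. Apart from its values,
  $t'$ is obtained from~$t$ by inserting this loop above each node~$\nu$. A
  second marked derivation $t'' \succeq t$ gives loops from $r_\nu+e''_\nu$ to
  $r_\nu+h''_\nu$ in the same way.

  Insert both loops above each node $\nu$ of~$t$, nested as in
  Lemma~\ref{lem:nest}. They form a loop from $r_\nu+e'_\nu+e''_\nu$ to
  $r_\nu+h'_\nu+h''_\nu$, and we give the latter value to~$\nu$. The derivations
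  $t$, $t'$ and $t''$ provide three solutions $\sigma$, $\sigma'$ and $\sigma''$
  of the affine equations (D1) and (D2) for the rule of~$\nu$. The new values of
  $\nu$ and of its children form the tuple $\sigma'+\sigma''-\sigma$, which is
  again a solution. We have thus built a marked derivation in which $t$ embeds.
  At the marked node~$\nu$, this gives $h'_\nu+h''_\nu \in P$.
\end{proof}

For each pair $(X,s)$ that occurs in a derivation, choose one triple $(X,r,P)$
with $s \in r+P$. We call it the \emph{color} of the nodes and holes with
variable~$X$ and value~$s$. A \emph{piece} is a subtree or a context that occurs
in some derivation. The yield of a subtree is written as a pair
$(y_1,\emptyword)$. The \emph{size} of a piece with yield $(y_1,y_2)$ is
$|y_1y_2|$. A piece of small size may have arbitrarily many nodes and
arbitrarily large values.

Losslessness now forces loops of a given color to be determined by their
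outputs and lengths. The argument permutes loops, as is classical for
finite-valued finite transducers~\cite{Web90}. The monoid in the color is what
allows this in the presence of counters.

\begin{lem} \label{lem:rigid}
  Suppose that the grammar generates a lossless language. Let $c$ and~$c'$ be
  two pieces which are loops, and whose roots and holes all have the same color.
  Let $(y_1,y_2)$ and $(y'_1,y'_2)$ be their yields. If $\out(y_j) = \out(y'_j)$
  and $|\inp(y_j)| = |\inp(y'_j)|$ for $j = 1,2$, then
  $\inp(y_j) = \inp(y'_j)$ for $j = 1,2$.
\end{lem}
\begin{proof}
  Let $(X,r,P)$ be the color and let $K$ be the constant of losslessness. The
  loop $c$ goes from $r+e$ to $r+h$, and $c'$ goes from $r+e'$ to $r+h'$, where
  $e,h,e',h' \in P$. Since $P$ is a monoid, Lemma~\ref{lem:colors} gives a
  derivation with an $X$-node of value $r+Ke+e'$. Keep the context above this
  node, and let $(z_1,z_2)$ be its yield. There is also a derivation with an
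  $X$-node of value $r+Kh+h'$. Keep the subtree at this node, and let $z$ be the
  word read on its leaves.

  By Lemma~\ref{lem:nest}, we can join this context to this subtree with $K$
  copies of~$c$ and one copy of~$c'$, in any order. The language therefore
  contains the words
  \begin{displaymath}
    z_1 \, y_1^{\,j} y'_1 y_1^{\,K-j} \, z \, y_2^{\,K-j} y'_2 y_2^{\,j} \, z_2
    \qquad\text{for $0 \leqslant j \leqslant K$.}
  \end{displaymath}
  They have the same output, and their inputs have the same length. If
  $\inp(y_1) \neq \inp(y'_1)$ or $\inp(y_2) \neq \inp(y'_2)$, these $K+1$ inputs
  are pairwise different, which is impossible.
\end{proof}

\begin{lem} \label{lem:count}
  Suppose that the grammar generates a lossless language. There is a
  constant~$m$ such that, for all $\ell \geqslant 2$ and $v \in B^*$, the pieces
  of size at most~$\ell$ whose yield satisfies $\out(y_1y_2) = v$ give at most
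  $\ell^m$ different pairs $(\inp(y_1),\inp(y_2))$.
\end{lem}
\begin{proof}
  We apply Lemma~\ref{lem:wqo} again, now with a finite set of labels ordered by
  equality. The label of a node of a piece records its rule or the fact that it
  is the hole, its color, the colors of its children, and whether it is the
  root. Take a finite basis for the pieces that are subtrees and another one for
  the pieces that are contexts.

  Let $\pi$ be a piece, and let $\pi_0$ be an element of the corresponding basis
  that embeds in~$\pi$. The root is sent to the root, and the hole, if there is
  one, to the hole. Apart from its values, $\pi$ is therefore obtained by
  inserting a loop above each non-root node $\nu$ of~$\pi_0$. This loop is a
  piece, and its root and its hole both have the color of~$\nu$. The words $y_1$
  and~$y_2$ are concatenations of the letters of~$\pi_0$ and of the left and
  right words of these loops, in an order that depends only on~$\pi_0$.

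  Fix $\pi_0$, and let $n_0$ be its number of nodes. Fix also the input length
  and the output length of the left and right words of each loop. There are at
  most $(\ell+1)^{4n_0}$ choices for these lengths. The word~$v$ now determines
  the outputs of all these words, and Lemma~\ref{lem:rigid} determines their
  inputs. So the pair $(\inp(y_1),\inp(y_2))$ is determined. Summing over the
  finitely many $\pi_0$ gives a bound that is polynomial in~$\ell$.
\end{proof}

We turn this bound into codes as follows. Suppose that each element of a finite
set~$U$ has a \emph{cost} in $\{0,\ldots,2\ell\}$, and that at most
$\ell^{O(1)}b^j$ elements have cost~$j$. Then
$\sum_{u \in U} b^{-\mathrm{cost}(u)} \leqslant \ell^{O(1)}$. By Kraft's
inequality, there is a prefix code $\gamma\colon U \to B^+$ with
\begin{equation} \label{eq:kraft}
  |\gamma(u)| \leqslant \mathrm{cost}(u) + O(\log \ell).
\end{equation}
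In the applications below, the constants in~\eqref{eq:kraft} depend on the
grammar but not on~$\ell$.

\begin{lem} \label{lem:simulate}
  Let $L$ be a lossless language generated by a counter grammar, and let
  $\eta>0$. There are a one-to-one context-free language~$L'$, a block
  code~$L''$ and a constant~$D$ such that each $w \in L$ satisfies
  \begin{displaymath}
    C_{L'}(\inp(w)) \leqslant |\out(w)| + \eta|w| + D
    \quad\text{and}\quad
    C_{L''}(\inp(w)) \leqslant 2|\out(w)| + \eta|w| + D.
  \end{displaymath}
\end{lem}
\begin{proof}
  Fix $\ell \geqslant 2$. Let $U$ be the set of pairs $(\inp(y_1),\inp(y_2))$
  given by the pieces of size at most~$2\ell$. The cost of a pair is the least
  value of $|\out(y_1y_2)|$ over such pieces giving it. Add to $U$ two elements
  $\mathsf{split}$ and $\mathsf{stop}$ of cost~$0$. By Lemma~\ref{lem:count},
  there is a prefix code $\gamma$ satisfying~\eqref{eq:kraft}. Let $L'$ be
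  generated by the context-free rules
  \begin{equation} \label{eq:cfg}
    T \to \gamma(u_1,u_2)\,u_1\,T\,u_2, \qquad
    T \to \gamma(\mathsf{split})\,T\,T, \qquad
    T \to \gamma(\mathsf{stop}),
  \end{equation}
  where $(u_1,u_2)$ ranges over the pairs in~$U$. The output of a word of~$L'$
  lists the codes of the rules of a leftmost derivation of this word. Hence $L'$
  is one-to-one.

  Take a derivation of~$w$ in the counter grammar, and let $N = |w|$. We cut it
  into pieces of size at most~$2\ell$. If $N \leqslant \ell$, it is a single
  piece. Otherwise, call a node \emph{heavy} if its subtree has size greater
  than~$\ell$. Call a heavy node a \emph{fork} if it has zero or two heavy
  children. Every fork has two children. The forks with no heavy child have
  disjoint subtrees, so there are at most $N/\ell$ of them, and at most
  $2N/\ell$ forks in all. The children of the forks with no heavy child give at
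  most $2N/\ell$ subtrees of size at most~$\ell$.

  The other heavy nodes form at most $2N/\ell$ chains, each ending just above a
  fork. A node of a chain, together with the subtree at its non-heavy child if
  it has one, is a context of size at most~$\ell$. Group these contexts greedily
  along each chain into contexts of size at most~$2\ell$, all but the last
  having size at least~$\ell$. This gives at most $3N/\ell$ contexts.

  Use the second rule of~\eqref{eq:cfg} for each fork, the first rule for each
  context, and the first and third rules for each subtree. We obtain a word
  of~$L'$ with input $\inp(w)$, using at most $9N/\ell+2$ rules. The pieces
  partition the letters of~$w$, so their costs add up to at most $|\out(w)|$.
  The output of this word thus has length at most
  \begin{displaymath}
    |\out(w)| + (9N/\ell+2)\,O(\log\ell).
  \end{displaymath}
  This proves the first inequality when $\ell$ is large enough.

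  The blocks of $L''$ are the components of the pairs in~$U$. The cost of a
  block is the least cost of a pair containing it. Lemma~\ref{lem:count} again
  provides a code satisfying~\eqref{eq:kraft}. The word $\inp(w)$ is a
  concatenation of the components given by the pieces above, and there are at
  most $5N/\ell+1$ pieces. The cost of each piece is now paid at most twice,
  which gives the second inequality.
\end{proof}

The factor two is lost because a context has two sides. With nested tests, we
only need contexts whose right side is empty.

\begin{lem} \label{lem:nested}
  Let $L$ be a lossless language accepted by an $F$-automaton, where $F$ is
  nested, and let $\eta>0$. There are a block code~$L'$, whose blocks include
  the symbols of~$A$, and a constant~$D$ such that each factor $w$ of a word
  of~$L$ satisfies
  \begin{displaymath}
    C_{L'}(\inp(w)) \leqslant |\out(w)| + \eta|w| + D.
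  \end{displaymath}
\end{lem}
\begin{proof}
  Number the counters so that each set of~$F$ has the form $\{1,\ldots,p\}$, and
  call a test of this set a $p$-test. We may assume that there is a single final
  state~$q_f$. Take variables $X^p_{q,q'}$ of level~$p$ for
  $0 \leqslant p \leqslant d$ and all states $q,q'$. Take also a variable
  $Y_\tau$ of level~$0$ for each ordinary transition~$\tau$. The start variable
  is $X^d_{q_0,q_f}$, where $q_0$ is the initial state. The rules are
  $X^0_{q,q} \to (\emptyword,0)$ and
  \begin{alignat*}{2}
    X^0_{q,q'} &\to Y_\tau X^0_{q_1,q'}, \quad Y_\tau \to (a,\delta)
      &\qquad& \text{if $\tau$ goes from $q$ to $q_1$ with label $a$ and vector $\delta$,} \\
    X^p_{q,q'} &\to X^{p-1}_{q,q'}
      && \text{for $p \geqslant 1$,} \\
    X^p_{q,q'} &\to X^{p-1}_{q,q_1} X^p_{q_2,q'}
      && \text{if there is a $p$-test from $q_1$ to $q_2$.}
  \end{alignat*}
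  Let $\alpha$ and $\beta$ vanish on the first $p$ counters. The trees from
  $X^p_{q,q'}$ that satisfy (D1) and (D2) and have value $(\alpha,\beta)$ at the
  root correspond to the runs from $(q,\alpha)$ to $(q',\beta)$ with no test of
  more than $p$ counters. This follows by induction on~$p$, by cutting a run at
  its $p$-tests. Hence the grammar generates~$L$.

  Call a step along a branch a \emph{right step} if it goes to the second child
  of a node. Any other step decreases the superscript or ends at a
  leaf~$Y_\tau$. So a branch has at most $d+1$ steps that are not right steps.

  Consider a factor with at least two letters of the yield of a derivation.
  Follow the branches to its first and last leaves, below the node where they
  separate. The factor consists of these two leaves, the subtrees hanging to the
  right of the first branch, and the subtrees hanging to the left of the second
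  branch. There are at most $d+1$ subtrees of the former kind. Those of the
  latter kind lie along at most $d+2$ maximal sequences of right steps, and each
  such sequence forms a context with yield $(y,\emptyword)$. Therefore each
  factor is a concatenation of at most $2d+5$ words~$y$ such that
  $(y,\emptyword)$ is the yield of a piece.

  A word $v$ of length at most~$\ell$ has at most $(\ell+1)^{2d+5}$
  factorizations into $2d+5$ words. By Lemma~\ref{lem:count}, the factors of
  length at most~$\ell$ with output~$v$ have only $\ell^{O(1)}$ different
  inputs. Take as blocks the inputs of all factors of length at most~$\ell$. The
  cost of a block is the least output length of such a factor. Include also the
  symbols of~$A$, with cost~$0$. Let $L'$ be the block code given
  by~\eqref{eq:kraft}. Cutting $w$ into at most $|w|/\ell+1$ factors of length
  at most~$\ell$ gives
  \begin{displaymath}
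    C_{L'}(\inp(w)) \leqslant |\out(w)| + (|w|/\ell+1)\,O(\log\ell),
  \end{displaymath}
  and it suffices to take $\ell$ large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:counters}]
  Let $F$ be nested and let $L$ be a lossless language accepted by an
  $F$-automaton. Since $|w| = |\inp(w)|+|\out(w)|$, Lemma~\ref{lem:nested} gives
  \begin{displaymath}
    \rfin(x) \leqslant \rho_{L'}(x) \leqslant (1+\eta)\rho_L(x) + \eta/\log\#A.
  \end{displaymath}
  As $\eta$ and $L$ are arbitrary, $\rfin \leqslant \rho_F$. The converse
  inequality holds because $F$-automata accept all regular languages.

  Now suppose that the automaton is bounded-to-one on sequences, and take an
  accepting infinite run with input~$x$. Let $p$ be the largest integer such
  that the run has infinitely many $p$-tests, with $p=0$ if there is none. After
  some time there is no test of more than $p$ counters, and infinitely many
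  later configurations vanish on the first $p$ counters. By Dickson's lemma,
  they contain an infinite subsequence $(q,\alpha^0),(q,\alpha^1),\ldots$ with
  the same state and with $\alpha^0 \leqslant \alpha^j$ for all~$j$. Cut the
  label of the run at $(q,\alpha^0)$ into a finite word~$w_0$ and an infinite
  word~$W$.

  Consider the finite runs that go from $(q,\alpha^0)$ to some $(q,\alpha^0+e)$,
  where $e \in \N^d$ vanishes on the first $p$ counters, and that have no test
  of more than $p$ counters. Let $L$ be the set of their labels. It is accepted
  by an $F$-automaton which adds~$\alpha^0$, simulates such a run,
  subtracts~$\alpha^0$ and empties the counters $p+1,\ldots,d$. Each prefix
  of~$W$ is a prefix of a word of~$L$.

  The part of the given run labelled by~$W$ remains valid when such a vector~$e$
  is added to all its configurations. Hence $w_0wW$ labels an accepting infinite
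  run for each $w \in L$. Words of~$L$ with the same output and with different
  inputs of the same length thus give different input sequences with the same
  output. So $L$ is lossless. Apply Lemma~\ref{lem:nested} to the prefixes
  of~$W$, and encode $\inp(w_0)$ symbol by symbol. We get
  $C_{L'}(x[1{:}n]) \leqslant (1+\eta)o_n+\eta n+O(1)$. As $\eta$ is arbitrary,
  the ratio of the run is at least $\rfin(x)$.

  If $F$ is not nested, it contains two incomparable sets $I$ and~$J$. Use one
  counter in $I\setminus J$ and one in $J\setminus I$, and leave all the others
  at zero. These two counters can be tested separately. Hence $F$-automata
  accept exactly the recursively enumerable languages~\cite{Min67}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:graph}]
  If $\Gamma$ is complete, the memory consists of independent counters in $\N$
  or~$\Z$. A counter in~$\Z$ can be replaced by two counters in~$\N$ which
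  record its increments and its decrements, and which are emptied together at
  the end. The first claim then follows from Proposition~\ref{pro:counters} with
  $F=\emptyset$.

  If $\Gamma$ has no induced $C_4$ or~$P_4$, Lemma~\ref{lem:grammar} and the
  first inequality of Lemma~\ref{lem:simulate} give
  $\rpd \leqslant \rho_\Gamma$. Conversely, if $g$ and~$g'$ are distinct
  non-adjacent vertices, every context-free language is accepted over~$\Gamma$.
  Indeed, if one of them, say~$g$, has no loop, two stack symbols can be pushed
  by $g$ and $gg'$, and popped by $\bar g$ and $\bar g'\bar g$. If both have a
  loop, they generate a free group of rank two, and automata over this group
  accept the context-free languages~\cite{Kam09}. This proves the second claim.

  If $\Gamma$ has an induced $C_4$ or~$P_4$, the languages accepted
  over~$\Gamma$ are exactly the recursively enumerable
  ones~\cite[Theorem~3.1]{Zet21}.
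\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:gaps}]
  Context-free languages are generated by counter grammars with $d=0$. The
  second inequality of Lemma~\ref{lem:simulate} thus gives
  $\rfin \leqslant 2\rpd$. The inequality $\rpd \leqslant \rfin$ holds because
  regular languages are context-free. A normal sequence therefore has
  $\rfin(x)=1$ and $\rpd(x) \geqslant 1/2$.

  To reach the minimum values we use palindromes, as in~\cite{DN07,BCH15,CP24}.
  Take the sequence $x = w_1\widetilde{w}_1w_2\widetilde{w}_2\cdots$
  of~\cite{CP24}, where $w_n$ lists the words of~$A^n$ in lexicographic order.
  Let $N_n = |w_1\widetilde{w}_1\cdots w_n\widetilde{w}_n|$. The Champernowne
  sequence $w_1w_2\cdots$ is normal. Hence a fixed word~$u$ has
  $|y|(\#A)^{-|u|}+o(N_n)$ occurrences in any factor~$y$ of $w_1\cdots w_n$ or
  of its reverse. Since $N_n = O(N_{n-1})$ and $n = o(N_n)$, the sequence~$x$ is
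  normal for every alphabet~$A$.

  Consider the rules~\eqref{eq:cfg} for the pairs $(u,\widetilde{u})$ with
  $|u| \leqslant \ell$, with codewords all of the same length
  $\ell\log\#A+O(1)$. They generate a one-to-one context-free language. The
  prefix $x[1{:}N_n]$ is the input of a word obtained with at most
  $N_n/(2\ell)+3n$ rules. So $\rpd(x) \leqslant 1/2+O(1/\ell)$ for every~$\ell$,
  and $\rpd(x)=1/2$.

  Finally, $x$ is computable. The words made of the expansion of~$n$ in base~$b$
  followed by $x[1{:}n]$ form a one-to-one recursively enumerable language.
  Hence $\rre(x)=0$.
\end{proof}

\begin{thebibliography}{DLLM04}

\bibitem[ASSZ24]{ASSZ24}
A.~Anand, S.~Schmitz, L.~Sch\"utze, and G.~Zetzsche.
Verifying unboundedness via amalgamation.
In \emph{LICS}, 2024. arXiv:2405.10296.

\bibitem[BCH15]{BCH15}
V.~Becher, O.~Carton, and P.~A. Heiber.
Normality and automata.
\emph{J. Comput. Syst. Sci.}, 81(8):1592--1613, 2015.

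\bibitem[BH13]{BH13}
V.~Becher and P.~A. Heiber.
Normal numbers and finite automata.
\emph{Theoret. Comput. Sci.}, 477:109--116, 2013.

\bibitem[Bor09]{Bor09}
\'E.~Borel.
Les probabilit\'es d\'enombrables et leurs applications arithm\'etiques.
\emph{Rend. Circ. Mat. Palermo}, 27:247--271, 1909.

\bibitem[CH15]{CH15}
O.~Carton and P.~A. Heiber.
Normality and two-way automata.
\emph{Inform. and Comput.}, 241:264--276, 2015.

\bibitem[CP24]{CP24}
O.~Carton and S.~Perifel.
Deterministic pushdown automata can compress some normal sequences.
\emph{Log. Methods Comput. Sci.}, 20(3):15:1--15:8, 2024.

\bibitem[DLLM04]{DLLM04}
J.~J. Dai, J.~I. Lathrop, J.~H. Lutz, and E.~Mayordomo.
Finite-state dimension.
\emph{Theoret. Comput. Sci.}, 310:1--33, 2004.

\bibitem[DM06]{DM06}
D.~Doty and P.~Moser.
Finite-state dimension and lossy decompressors.
arXiv:cs/0609096, 2006.

\bibitem[DN07]{DN07}
D.~Doty and J.~Nichols.
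Pushdown dimension.
\emph{Theoret. Comput. Sci.}, 381:105--123, 2007.

\bibitem[Jan90]{Jan90}
P.~Jan\v{c}ar.
Decidability of a temporal logic problem for Petri nets.
\emph{Theoret. Comput. Sci.}, 74:71--93, 1990.

\bibitem[Kam09]{Kam09}
M.~Kambites.
Formal languages and groups as memory.
\emph{Comm. Algebra}, 37:193--208, 2009.

\bibitem[KS21]{KS21}
A.~Kozachinskiy and A.~Shen.
Automatic Kolmogorov complexity, normality, and finite-state dimension revisited.
\emph{J. Comput. Syst. Sci.}, 118:75--107, 2021.

\bibitem[LPSS19]{LPSS19}
J.~Leroux, M.~Praveen, Ph.~Schnoebelen, and G.~Sutre.
On functions weakly computable by pushdown Petri nets and related systems.
\emph{Log. Methods Comput. Sci.}, 15(4), 2019.

\bibitem[LS15]{LS15}
J.~Leroux and S.~Schmitz.
Demystifying reachability in vector addition systems.
In \emph{LICS}, 2015.

\bibitem[May02]{May02}
E.~Mayordomo.
A Kolmogorov complexity characterization of constructive Hausdorff dimension.
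\emph{Inform. Process. Lett.}, 84:1--3, 2002.

\bibitem[Min67]{Min67}
M.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem[Rei08]{Rei08}
K.~Reinhardt.
Reachability in Petri nets with inhibitor arcs.
\emph{Electron. Notes Theor. Comput. Sci.}, 223:239--264, 2008.

\bibitem[Sim85]{Sim85}
S.~G. Simpson.
Nonprovability of certain combinatorial properties of finite trees.
In \emph{Harvey Friedman's Research on the Foundations of Mathematics},
pages 87--117. North-Holland, 1985.

\bibitem[SLZ95]{SLZ95}
D.~Sheinwald, A.~Lempel, and J.~Ziv.
On encoding and decoding with two-way head machines.
\emph{Inform. and Comput.}, 116:128--133, 1995.

\bibitem[SS72]{SS72}
C.~P. Schnorr and H.~Stimm.
Endliche Automaten und Zufallsfolgen.
\emph{Acta Inform.}, 1:345--359, 1972.

\bibitem[Web90]{Web90}
A.~Weber.
On the valuedness of finite transducers.
\emph{Acta Inform.}, 27:749--780, 1990.

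\bibitem[Wol65]{Wol65}
E.~S. Wolk.
A note on ``The comparability graph of a tree''.
\emph{Proc. Amer. Math. Soc.}, 16:17--20, 1965.

\bibitem[Zet21]{Zet21}
G.~Zetzsche.
The emptiness problem for valence automata over graph monoids.
\emph{Inform. and Comput.}, 277, 2021.
Statements are numbered as in arXiv:1710.07528.

\end{thebibliography}

\end{document}
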